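\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\cls}{\mathrm{cls}}

\title{An Elementary Proof of the Oracle Inequalities\\ for Optimal Decision Trees}
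\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Ghosh and Tan proved that a decision tree fitted by empirical risk minimization (ERM) under random design competes with the best tree having $L$ leaves, at a cost of order $L\log(nd)/n$ in regression. Their proof rests on empirical process theory. We prove the same oracle inequalities, for regression and classification, using Bernstein's inequality for a single sum and one union bound. The argument is a form of sample compression: a tree is described by the indices of the observations that supply its thresholds, together with its rounded leaf values. It gives explicit constants and allows sub-exponential noise. We also give a short direct proof of the resulting rates over piecewise sparse heterogeneous anisotropic Besov (PSHAB) spaces of smoothness below one, and show that the stated regression rate can fail by a logarithmic factor at smoothness one.
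\end{abstract}

\section{Introduction}

A decision tree predicts by asking a sequence of threshold questions about single features, and the number of its leaves measures how hard it is to read. Trees have traditionally been grown greedily \citep{breiman}. Modern solvers can instead minimize the empirical risk over all trees of a given size \citep{bertsimas,lin}. The basic statistical question is then how the fitted tree compares with the best tree of that size for the population.

\citet{xgt}, henceforth XGT, answered this question with oracle inequalities that restrict neither the covariate distribution nor the shape of the tree. Their central result is the regression inequality (their Theorem~3.1), which has a counterpart for classification (their Theorem~3.8). All their upper bounds on risk are derived from these two.

Their proof has three layers. First, Talagrand's comparison inequality bounds a process localized in the empirical norm. Second, symmetrization, contraction and a fixed-point inequality transfer the localization to the population norm. Third, Bousquet's inequality and peeling give self-normalized bounds for three separate processes. The obstacle that calls for this machinery is that the candidate trees depend on the sample, so one cannot simply take a union bound over them.

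We avoid the obstacle by taking the union bound over \emph{descriptions} of trees. An instruction such as ``split the third leaf on feature $j$ at the value of observation $i$'' is not random, and the tree built by $L-1$ such instructions depends on at most $L-1$ covariate vectors. Given those vectors, the tree is fixed and its excess losses are independent. Leaf values can be put on a finite grid at negligible cost, because they solve a least squares problem. The whole proof is in Section~\ref{sec:proof}, apart from the short Lemma~\ref{lem:valid}, and it quotes no outside theorem.

The underlying ideas are classical. Counting descriptions made of sample indices is sample compression \citep{lw}, which \citet{shah} applied to classification trees and \citet{mp} combined with Bernstein-type bounds. Applying Bernstein's inequality to excess losses, with code length as the penalty, goes back to \citet{barron}. Our contribution is to show that these ideas yield XGT's inequalities in full: for the exact ERM estimators, with unbounded heteroskedastic noise, on one event for all tuning parameters, and without extra logarithms.

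Finally, XGT obtain rates over PSHAB spaces by combining their oracle inequalities with an approximation theorem of \citet{akakpo}. In Section~\ref{sec:pshab} we make this step self-contained too. We do not revisit their minimax lower bounds or their results for polynomial tails.

\section{Fundamentals of ERM trees}

\subsection{Problem formulation}

Let $(\bX_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, be independent copies of a pair $(\bX,Y)$ with law $\mu$ on $[0,1]^d\times\R$, where $n\ge2$. Put $\eta(\bx)=\E\{Y\mid\bX=\bx\}$ and $\xi=Y-\eta(\bX)$. In regression the loss is $l(y,y')=(y-y')^2$ and $f^*=\eta$. In classification $Y\in\{0,1\}$, the loss is $l(y,y')=\ind\{y\ne y'\}$, and $f^*=\ind\{\eta\ge1/2\}$. The excess loss of $f$, its excess risk and its empirical excess risk are
\[
Z_f(\bx,y)=l(y,f(\bx))-l(y,f^*(\bx)),\qquad
\cE(f)=\int Z_f\,d\mu,\qquad
\hE(f)=\frac1n\sum_{i=1}^nZ_f(\bX_i,Y_i).
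\]
Minimizing $\hE$ is the same as minimizing the empirical risk.

\subsection{Notation}

We write $\|\cdot\|_2$ for the norm of $L^2(\mu)$ and $\|\cdot\|_{L^p}$ for Lebesgue (quasi-)norms. The subscripts ``reg'' and ``cls'' are dropped when the setting is clear. We have $\cE_\reg(f)=\|f-f^*\|_2^2$ and, for $\{0,1\}$-valued $f$, $\cE_\cls(f)=\int|2\eta-1|\,|f-f^*|\,d\mu$. The symbol $\lesssim$ hides a constant, whose dependence on parameters is shown by subscripts.

\subsection{Partitions and decision trees}

A \emph{split} replaces a cell $Q$ by $Q\cap\{x_j\le\tau\}$ and $Q\cap\{x_j>\tau\}$. Starting from $[0,1]^d$, any $L-1$ successive splits produce a \emph{tree-based partition} with $L$ leaves. A \emph{tree} is such a partition with a real label on each leaf, regarded as a function. Let $\cF_L$ be the set of trees with at most $L$ leaves.

A tree is \emph{valid} if each threshold on coordinate $j$ is one of the observed values $X_{1j},\dots,X_{nj}$ (an observed value $0$ is allowed, as in XGT's Appendix~E.3). It is \emph{admissible} if its labels lie in $[-M,M]$ in regression, where $M>0$ is given, or in $\{0,1\}$ in classification.

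\begin{lemma}\label{lem:valid}
Every admissible tree agrees at $\bX_1,\dots,\bX_n$ with a valid admissible tree that has no more leaves.
\end{lemma}

\begin{proof}
Work down from the root. If a split sends all sample points of its cell to one side, delete it and keep the subtree on that side. Otherwise lower its threshold to the largest $X_{ij}$ among the points it sends left. No sample point changes its label.
\end{proof}

\begin{definition}[ERM tree estimators]
The \emph{constrained} estimator $\hat f_L$ is any minimizer of $\hE$ over the valid admissible trees in $\cF_L$. The \emph{penalized} estimator $\hat f_{\lambda,\theta}$ is any minimizer of $\hE(f)+\lambda\,(\#\mathrm{leaves}(f))^\theta$ over the valid admissible trees in $\cF_n$. In regression we take $\theta=1$ and write $\hat f_\lambda$.
\end{definition}

\section{Oracle inequalities}

The benchmark is the approximation error $E_L=\inf_{f\in\cF_L}\cE(f)$, in which thresholds are unrestricted. The infimum may be taken over admissible trees. Indeed, clipping labels to $[-M,M]$ cannot increase $\cE_\reg$ when $|f^*|\le M$, and replacing a label outside $\{0,1\}$ by $0$ cannot increase $\cE_\cls$.

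\subsection{Oracle inequalities for regression}

\begin{theorem}[ERM regression trees; XGT, Theorem 3.1]\label{thm:reg}
Suppose that $|f^*|\le M$ and that
\begin{equation}\label{eq:noise}
\E\{|\xi|^k\mid\bX\}\le k!\,K^k\qquad\text{for all integers }k\ge2.
\end{equation}
Let $C=192$ and $u\ge0$. There is an event of probability at least $1-e^{-u}$ on which, for all $L\in[n]$ and $0<\delta<1$,
\begin{equation}\label{eq:reg1}
\cE_\reg(\hat f_L)\le\frac{1+\delta}{1-\delta}\left(E_{\reg,L}+\frac{C(M+K)^2(L\log(nd)+u)}{\delta n}\right),
\end{equation}
and, for all $0<\delta<1$ and $\lambda\ge C(M+K)^2(\log(nd)+u)/(\delta n)$,
\begin{equation}\label{eq:reg2}
\cE_\reg(\hat f_\lambda)\le\frac{1+\delta}{1-\delta}\,\min_{L\in[n]}\{E_{\reg,L}+2\lambda L\}.
\end{equation}
\end{theorem}

\begin{remark}[The noise condition]
XGT assume that $\xi$ has conditional sub-Gaussian norm at most $K$, that is, $\E\{\exp(\xi^2/K^2)\mid\bX\}\le2$. This gives $\E\{\xi^{2k}\mid\bX\}\le k!\,K^{2k}$, and \eqref{eq:noise} follows by Cauchy--Schwarz. The sub-exponential condition $\E\{\exp(|\xi|/K)\mid\bX\}\le2$ also implies \eqref{eq:noise}.
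\end{remark}

\begin{remark}[Scale of the penalty]\label{rem:scale}
XGT's Theorem~3.1 prints $M+K$ in place of $(M+K)^2$ in the condition on $\lambda$. This is a misprint: their proof and their Theorem~6.1 use the square, and Appendix~\ref{app:scale} shows that it is necessary.
\end{remark}

\begin{remark}[Comparison with related work]
For fixed design, \citet{cg} prove an inequality of this form by counting partitions. For random design and bounded responses, the standard route to such bounds uses a ghost sample and empirical covering numbers \citep[Chapters~11 and~13]{gkkw}. A recent oracle bound for recursive partitions with responses in $[0,1]$ appears in \citet[Lemma~A.7]{vw}. The proof below needs no ghost sample and no truncation of the responses.
\end{remark}

\subsection{Oracle inequalities for classification}

\begin{assumption}[Tsybakov margin assumption]\label{ass:margin}
There are $M_0>0$ and $0\le\rho<\infty$ such that $\P\{|\eta(\bX)-1/2|\le t\}\le M_0t^\rho$ for $0<t\le1/2$.
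\end{assumption}

At $t=1/2$ the left side equals $1$, so the bound in fact holds for all $t>0$. Put $\kappa=(1+\rho)/(2+\rho)$.

\begin{theorem}[ERM classification trees; XGT, Theorem 3.8]\label{thm:cls}
Under Assumption~\ref{ass:margin}, let $C_0=16M_0+48$ and $u\ge0$. There is an event of probability at least $1-e^{-u}$ on which, for all $L\in[n]$ and $0<\delta<1$,
\[
\cE_\cls(\hat f_L)\le\frac{1+\delta}{1-\delta}\left(E_{\cls,L}+C_0\,\delta^{-\rho/(2+\rho)}\Big(\frac{L\log(nd)+u}{n}\Big)^{\kappa}\right),
\]
and, for all $0<\delta<1$, $\theta\ge\kappa$ and $\lambda\ge C_0\,\delta^{-\rho/(2+\rho)}((\log(nd)+u)/n)^\kappa$,
\[
\cE_\cls(\hat f_{\lambda,\theta})\le\frac{1+\delta}{1-\delta}\,\min_{L\in[n]}\{E_{\cls,L}+2\lambda L^\theta\}.
\]
\end{theorem}

\begin{remark}[Comparison with related work]
\citet[Proposition~2]{gmh} had earlier proved an oracle inequality for non-dyadic classification trees with a penalty of order $(L\log(nd)/n)^\kappa$. Their proof uses Talagrand's inequality and Koltchinskii's localization theorem.
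\end{remark}

\section{Spatial adaptation over PSHAB spaces}\label{sec:pshab}

The results of this section are proved in Appendix~\ref{app:pshab}. They are not used in the proof of the oracle inequalities. Write $\Delta_{t,j}h(\bx)=h(\bx+t\be_j)-h(\bx)$, and for a cell $G$ let $G(t,j)=G\cap(G-t\be_j)$.

\begin{assumption}[Piecewise sparse anisotropic smoothness]\label{ass:smooth}
Let $0<p\le\infty$ and $\gamma>0$, and let $\{G_b\}_{b=1}^B$ be a tree-based partition into cells of volume $|G_b|>0$. On $G_b$, the function $\eta$ depends only on the coordinates in a set $S_b$, where $1\le|S_b|\le s$. There are $\Lambda_b>0$ and $\alpha_{bj}\in(0,1]$ such that
\[
\sum_{j\in S_b}\frac1{\alpha_{bj}}\le\frac1\gamma,\qquad
\|\Delta_{t,j}\eta\|_{L^p(G_b(t,j))}\le\Lambda_b\,t^{\alpha_{bj}}\quad(t>0,\ j\in S_b).
\]
\end{assumption}

For $1\le m\le\infty$, define
\[
a_b=\Lambda_b|G_b|^{1/m-1/p},\qquad A_m=\Big(\sum_{b=1}^Ba_b^{1/(\gamma+1/m)}\Big)^{\gamma+1/m}.
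\]

\begin{remark}[Relation to PSHAB spaces]
Let $\omega(t)=\sup_{0<v\le t}\|\Delta_{v,j}\eta\|_{L^p(G_b(v,j))}$. When $\alpha=\alpha_{bj}<1$, XGT's PSHAB condition requires $t^{-\alpha}\omega(t)$ to have norm at most $\Lambda_b$ in $L^q(dt/t)$. For $q=\infty$ this is the bound above. For $q<\infty$, integrating over $[t,\infty)$ and using that $\omega$ is nondecreasing gives $\omega(t)\le(\alpha q)^{1/q}\Lambda_bt^\alpha\le2\Lambda_bt^\alpha$. So Assumption~\ref{ass:smooth}, with $\Lambda_b$ doubled, covers every PSHAB space of smoothness below one. In XGT's notation $\gamma=\bar\alpha/s$, and $A_2^2$, $A_1$, $A_\infty$ are the norms of $\boldsymbol v_1$, $\boldsymbol v_2$, $\boldsymbol v_3$ in their bounds.
\end{remark}

\begin{theorem}[Approximation]\label{thm:approx}
Under Assumption~\ref{ass:smooth}, let $1\le m\le\infty$ satisfy $1/p<\gamma+1/m$. For every $L\ge2B$, some $h\in\cF_L$ has $\|\eta-h\|_{L^m}\lesssim_{s,\gamma,p,m}A_mL^{-\gamma}$.
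\end{theorem}

\begin{theorem}[Rates for ERM trees]\label{thm:rates}
Suppose that Assumption~\ref{ass:smooth} holds and that $\bX$ has a density bounded by $c_{\max}$. Let $u\ge0$ and $\zeta=(\log(nd)+u)/n$. Each of the following holds with probability at least $1-e^{-u}$.
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm:reg}, if $1/p<\gamma+1/2$ and $\lambda\ge2C(M+K)^2\zeta$, then
\[
\cE_\reg(\hat f_\lambda)\lesssim_{s,\gamma,p,c_{\max}}(A_2\lambda^\gamma)^{2/(1+2\gamma)}+B\lambda.
\]
\item[(ii)] In the setting of Theorem~\ref{thm:cls}, let $m=1$ if $\rho=0$ and $m=\infty$ otherwise. If $1/p<\gamma+1/m$ and $\lambda\ge2C_0\zeta^\kappa$, then
\[
\cE_\cls(\hat f_{\lambda,\kappa})\lesssim_{s,\gamma,p,\rho,M_0,c_{\max}}(A_m\lambda^{\gamma/\kappa})^{(1+\rho)/(1+(2+\rho)\gamma)}+B^\kappa\lambda.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Sample size]
For $\lambda\asymp(M+K)^2\zeta$, the minimum sample size in XGT's Theorem~6.1 gives $\lambda B^{1+2\gamma}\lesssim A_2^2$. The first term in (i) then dominates, and it is their bound. Similarly, for $\lambda\asymp\zeta^\kappa$ the first term in (ii) is their classification rate, and it dominates when $\zeta B^{1+(2+\rho)\gamma}\lesssim A_m^{2+\rho}$. No restriction on $q$ is needed.
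\end{remark}

\begin{remark}[Smoothness one]\label{rem:endpoint}
Assumption~\ref{ass:smooth} allows $\alpha_{bj}=1$, and so includes Lipschitz pieces. At that endpoint, however, XGT define the Besov norm by second differences, which admits more functions. We do not prove their rate in that case. Appendix~\ref{app:endpoint} shows that their Theorems~5.5 and~6.1 can then fail by a power of a logarithm. The oracle inequalities are unaffected.
\end{remark}

\section{Compression and derivation of the oracle inequalities}\label{sec:proof}

The proof has three steps.
\begin{enumerate}
\item[(i)] \textbf{One tree:} Bernstein's inequality applies to a tree that depends on only a few covariate vectors.
\item[(ii)] \textbf{Counting:} a union bound over descriptions covers all valid trees with labels on a grid.
\item[(iii)] \textbf{Comparison:} we round the ERM tree to the grid and compare it with a fixed near-optimal tree.
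\end{enumerate}

In regression, divide $Y$, $M$, $K$ and all labels by $2(M+K)$, and divide $\lambda$ by $4(M+K)^2$. Theorem~\ref{thm:reg} is invariant under this change, so we assume $M+K=1/2$. In both settings, every admissible $f$ then satisfies, with $g=f-f^*$,
\begin{equation}\label{eq:moments}
|g|\le1,\qquad 0\le\E\{Z_f\mid\bX\}\le1,\qquad \E\{|Z_f|^k\mid\bX\}\le k!\,g(\bX)^2\quad(k\ge2).
\end{equation}
In classification this holds because $|Z_f|=|g|\in\{0,1\}$ and $\E\{Z_f\mid\bX\}=|2\eta-1||g|$. In regression, $Z_f=g(g-2\xi)$ has conditional mean $g^2$ and satisfies $|Z_f|\le2|g|(M+|\xi|)$. The last bound in \eqref{eq:moments} follows since $\E\{(M+|\xi|)^k\mid\bX\}\le k!\,(M+K)^k$ by \eqref{eq:noise} and Minkowski's inequality.

\begin{lemma}[Deviation bound for one tree]\label{lem:one}
Fix $I\subseteq[n]$ and $t>|I|$. Let $f$ be an admissible tree determined by $(\bX_i)_{i\in I}$. With probability at least $1-2e^{-t}$,
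\[
|\hE(f)-\cE(f)|\le2\|f-f^*\|_2\sqrt{t/n}+4t/n.
\]
\end{lemma}

\begin{proof}
Condition on $(\bX_i)_{i\in I}$, but on none of the responses. Then $f$ is fixed and the variables $Z_i=Z_f(\bX_i,Y_i)$ are independent. Observations outside $I$ still have law $\mu$, and for $i\in I$ the response $Y_i$ has its conditional law given $\bX_i$. So \eqref{eq:moments} gives, with $V=n\|f-f^*\|_2^2+t$,
\[
\Big|\sum_i\E Z_i-n\cE(f)\Big|\le t,\qquad \sum_i\E|Z_i|^k\le k!\,V\quad(k\ge2).
\]
The rest is the usual proof of Bernstein's inequality \citep[Section~2.8]{blm}. Let $S=\sum_i(Z_i-\E Z_i)$ and $0<a<1$. Expanding $\E e^{\pm aZ_i}$ in a power series and using $\log x\le x-1$,
\[
\log\E e^{\pm aS}\le\sum_i\sum_{k\ge2}\frac{a^k\,\E|Z_i|^k}{k!}\le\frac{Va^2}{1-a}.
\]
By Markov's inequality, $|S|\le Va/(1-a)+t/a$ with probability at least $1-2e^{-t}$. For $a=\sqrt t/(\sqrt t+\sqrt V)$ this bound equals $2\sqrt{Vt}+t$. Hence
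\[
n|\hE(f)-\cE(f)|\le2\sqrt{Vt}+2t\le2\|f-f^*\|_2\sqrt{nt}+4t.\qedhere
\]
\end{proof}

Let $\Gamma=\{0,1\}$ in classification. In regression, let $\Gamma$ consist of $n$ equally spaced points from $-M$ to $M$, endpoints included. For each $L\in[n]$, fix a nonrandom admissible $f_L\in\cF_L$ with $\cE(f_L)\le E_L+1/n$, and put
\[
\eps_L=\frac{4L\log(nd)+u}{n}.
\]

\begin{lemma}[Uniform deviation bound]\label{lem:all}
With probability at least $1-e^{-u}$, the following holds for all $L\in[n]$. If $f=f_L$, or if $f$ is a valid tree with $L$ leaves and labels in $\Gamma$, then
\begin{equation}\label{eq:dev}
|\hE(f)-\cE(f)|\le2\|f-f^*\|_2\sqrt{\eps_L}+4\eps_L.
\end{equation}
\end{lemma}

\begin{proof}
A valid tree with $L$ leaves and labels in $\Gamma$ is described by $L-1$ triples $(k,j,i)\in[n]\times[d]\times[n]$, followed by $L$ labels. The triple $(k,j,i)$ means ``split the $k$th leaf from the left according to whether $x_j\le X_{ij}$''. We require $k$ to name an existing leaf and allow empty cells, so that each description defines a tree for every sample. The set of descriptions is not random, and its size is at most $(n^2d)^{L-1}n^L\le(nd)^{3L}/4$.

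Each description names a fixed set $I$ of fewer than $L\le n\eps_L$ indices, and $f_L$ corresponds to $I=\emptyset$. Apply Lemma~\ref{lem:one} with $t=n\eps_L$ to these at most $(nd)^{3L}/2$ trees. The total probability of failure is at most
\[
\sum_{L\ge1}(nd)^{3L}e^{-n\eps_L}=e^{-u}\sum_{L\ge1}(nd)^{-L}\le e^{-u}.\qedhere
\]
\end{proof}

This event does not involve $\delta$, $\lambda$ or $\theta$. We work on it from now on, and the remaining arguments are deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Since $\|f-f^*\|_2^2=\cE(f)$, the right side of \eqref{eq:dev} is at most $\delta\cE(f)+5\eps_L/\delta$.

Let $\hat f$ be either estimator, and let $\hat L$ be its number of leaves. Round each label to a nearest point of $\Gamma$ to obtain a tree $\bar f$. Labels move by at most $M/(n-1)\le1/n$, and both trees are within $1$ of $f^*$, so $\cE(\hat f)\le\cE(\bar f)+2/n$.

On a leaf that contains sample points, the label of $\hat f$ minimizes the sum of squared residuals over $[-M,M]$. So either it is $\pm M$ and is not moved, or the residuals on that leaf sum to zero. In both cases the cross term vanishes when we expand the square, and
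\[
\hE(\bar f)-\hE(\hat f)=\frac1n\sum_i\big(\bar f(\bX_i)-\hat f(\bX_i)\big)^2\le n^{-2}.
\]
Now apply \eqref{eq:dev} to $\bar f$ and to $f_L$, and note that $2/n+n^{-2}\le\eps_1$. With $r_L=6\eps_L/\delta$, we obtain
\begin{equation}\label{eq:two}
(1-\delta)\cE(\hat f)\le\hE(\hat f)+r_{\hat L},\qquad \hE(f_L)\le(1+\delta)E_L+r_L\quad(L\in[n]).
\end{equation}

By Lemma~\ref{lem:valid}, some valid admissible tree in $\cF_L$ has the same empirical risk as $f_L$. For the constrained estimator we therefore have $\hE(\hat f)\le\hE(f_L)$ and $\hat L\le L$, so
\begin{equation}\label{eq:con}
(1-\delta)\cE(\hat f_L)\le(1+\delta)E_L+2r_L.
\end{equation}
For the penalized estimator, provided that $r_\ell\le\lambda\ell^\theta$ for all $\ell\in[n]$, we have for every $L\in[n]$
\begin{equation}\label{eq:pen}
(1-\delta)\cE(\hat f)\le\hE(\hat f)+\lambda\hat L^\theta\le\hE(f_L)+\lambda L^\theta\le(1+\delta)E_L+2\lambda L^\theta.
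\end{equation}
Here $\theta=1$ and $C(M+K)^2=48$. We have $2r_L\le48(L\log(nd)+u)/(\delta n)$, and this is at most $\lambda L$ under the condition on $\lambda$. So \eqref{eq:con} gives \eqref{eq:reg1} and \eqref{eq:pen} gives \eqref{eq:reg2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cls}]
For admissible $f$ and $t>0$, separating the points where $|\eta-1/2|\le t$ gives $\|f-f^*\|_2^2\le M_0t^\rho+\cE(f)/(2t)$. Take $t=(\eps_L/\delta^2)^{1/(2+\rho)}$ and put $w_L=\delta^{-\rho/(2+\rho)}\eps_L^\kappa$, so that $\delta t^{1+\rho}=\eps_L/(\delta t)=w_L$. Then
\[
2\|f-f^*\|_2\sqrt{\eps_L}\le2\delta t\|f-f^*\|_2^2+\frac{\eps_L}{2\delta t}\le\delta\cE(f)+(2M_0+1)w_L.
\]
Hence the left side of \eqref{eq:dev} is at most $\delta\cE(f)+(2M_0+5)w_L$: if $\eps_L\le1$ then $\eps_L\le w_L$, and otherwise $w_L\ge1$ while the left side is at most $2$.

The estimators already have labels in $\Gamma$, and $2/n\le\min\{1,\eps_L\}\le w_L$. So \eqref{eq:two} holds with $r_L=(2M_0+6)w_L$. We have $2r_L\le C_0\,\delta^{-\rho/(2+\rho)}((L\log(nd)+u)/n)^\kappa$, and this is at most $\lambda L^\theta$ under the conditions on $\lambda$ and $\theta$. Now \eqref{eq:con} and \eqref{eq:pen} follow as before and give the two claims.
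\end{proof}

\begin{remark}[Why unbounded noise costs nothing]
Compression arguments usually condition on whole observations and then use a bound on the loss to account for them. Thresholds involve only covariates, so Lemma~\ref{lem:one} leaves every response random. Likewise, a generic discretization of the labels would require control of $\sum_i|\xi_i|$, but least squares optimality removes that term. The noise therefore enters only through \eqref{eq:moments}.
\end{remark}

\section{Conclusion}

The oracle inequalities for ERM trees follow from one fact: after harmless rounding, a fitted tree with $L$ leaves has a description of length $O(L\log(nd))$ that refers to fewer than $L$ covariate vectors. Global optimality is used only in \eqref{eq:con} and \eqref{eq:pen}. The first inequality in \eqref{eq:two} holds for every valid regression tree with at most $n$ leaves whose labels are clipped leaf means, so it also applies to greedily grown trees of that form.

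\appendix

\section{Proofs for Section~\ref{sec:pshab}}\label{app:pshab}

We first approximate a single function on the unit cube, then divide the leaves among the pieces, and finally balance the two terms of the oracle inequality.

\begin{lemma}[Approximation on the cube]\label{lem:cube}
Let $\Omega=[0,1]^s$, and let $\alpha_j\in(0,1]$ satisfy $\sum_{j=1}^s1/\alpha_j\le1/\gamma$. Suppose that $\|\Delta_{t,j}h\|_{L^p(\Omega(t,j))}\le t^{\alpha_j}$ for all $t>0$ and $j\in[s]$. If $1\le m\le\infty$ and $1/p<\gamma+1/m$, then for every $L\ge1$ some tree $\tilde h$ with at most $L$ leaves has $\|h-\tilde h\|_{L^m}\lesssim_{s,\gamma,p,m}L^{-\gamma}$.
\end{lemma}

\begin{proof}
By H\"older's inequality we may assume $p\le m$. Put $\beta=1/p-1/m\in[0,\gamma)$.

\emph{Step 1: Nested grids.} Let $\mathcal D_0=\{\Omega\}$. Given the grid $\mathcal D_k$ of $2^k$ boxes with side lengths $\ell_1,\dots,\ell_s$, form $\mathcal D_{k+1}$ by halving all boxes in one direction $j$ that maximizes $\ell_j^{\alpha_j}$. Because $\alpha_j\le1$, the numbers $\ell_j^{\alpha_j}$ stay within a factor $2$ of each other. Their minimum $a\le1$ satisfies $a^{1/\gamma}\le\prod_j\ell_j=2^{-k}$. Thus $\ell_j^{\alpha_j}\le2\cdot2^{-k\gamma}$ for every $j$.

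\emph{Step 2: Approximation on one grid.} Let $p<\infty$. Passing from $\bx$ to $\by$ one coordinate at a time and integrating out the unused coordinates gives
\[
\sum_{Q\in\mathcal D_k}\frac1{|Q|}\int_Q\int_Q|h(\bx)-h(\by)|^p\,d\bx\,d\by
\le s^p\sum_{j=1}^s\frac2{\ell_j}\int_0^{\ell_j}\|\Delta_{t,j}h\|_{L^p(\Omega(t,j))}^p\,dt\lesssim2^{-k\gamma p}.
\]
In each $Q$, choose a point $\by_Q$ at which the inner integral is at most its average. The function $h_k$ that equals $h(\by_Q)$ on $Q$ satisfies $\|h-h_k\|_{L^p}\lesssim2^{-k\gamma}$. Such an $h_k$ also exists for $p=\infty$, since then $|h(\bx)-h(\by)|\le\sum_j\ell_j^{\alpha_j}$ for almost every $(\bx,\by)\in Q^2$. The difference $g_k=h_k-h_{k-1}$ is constant on the boxes of $\mathcal D_k$, and $\|g_k\|_{L^p}\lesssim2^{-k\gamma}$.

\emph{Step 3: Keeping the largest differences.} Let $J\ge0$ be the largest integer with $2^{J+1}-1\le L$, so that $2^J>L/4$. For $k=J+i$ with $i\ge1$, put $N_k=\lfloor2^J/(i+1)^3\rfloor$. Let $\tilde g_k$ equal $g_k$ on the $N_k$ boxes of $\mathcal D_k$ where $|g_k|$ is largest, and $0$ elsewhere. Set $\tilde h=h_J+\sum_{k>J}\tilde g_k$, which is a finite sum. Starting from $\mathcal D_J$, a retained box of level $J+i$ can be isolated with at most $i$ further splits. So $\tilde h$ is a tree whose number of leaves is at most $2^J(1+\sum_{i\ge1}i/(i+1)^3)<2^{J+1}$, and hence at most $L$.

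Every discarded value of $|g_k|$ is at most $(2^k/(N_k+1))^{1/p}\|g_k\|_{L^p}$. Interpolating between $L^p$ and $L^\infty$,
\[
\|g_k-\tilde g_k\|_{L^m}\le\Big(\frac{2^k}{N_k+1}\Big)^\beta\|g_k\|_{L^p}\lesssim2^{-J\gamma}(i+1)^{3\beta}2^{-i(\gamma-\beta)}.
\]
A subsequence of $(h_k)$ converges to $h$ almost everywhere. By Fatou's lemma and $\beta<\gamma$,
\[
\|h-\tilde h\|_{L^m}\le\sum_{k>J}\|g_k-\tilde g_k\|_{L^m}\lesssim2^{-J\gamma}\lesssim L^{-\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Rescale $G_b$ to the unit cube and drop the coordinates outside $S_b$. Since the sides of $G_b$ have length at most $1$, the rescaled function divided by $\Lambda_b|G_b|^{-1/p}$ satisfies the hypothesis of Lemma~\ref{lem:cube}. Scaling back, $L_b$ leaves on $G_b$ achieve $L^m(G_b)$ error $\lesssim a_bL_b^{-\gamma}$.

The weights $\pi_b=(a_b/A_m)^{1/(\gamma+1/m)}$ sum to $1$. Take $L_b=\lceil\pi_bL/2\rceil$, and attach the resulting trees to the leaves $G_b$. The combined tree has at most $L/2+B\le L$ leaves. Its error on $G_b$ is $\lesssim A_mL^{-\gamma}\pi_b^{1/m}$, and the vector $(\pi_b^{1/m})_b$ has $\ell^m$ norm $1$.
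\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $(m,\nu,\theta)=(2,2,1)$ in regression, and $(\nu,\theta)=(1+\rho,\kappa)$ in classification. For $L\ge2B$, take $h$ from Theorem~\ref{thm:approx}. In regression, $\cE(h)\le c_{\max}\|h-\eta\|_{L^2}^2$. In classification, $|\eta-1/2|\le|h-\eta|$ wherever the tree $\ind\{h\ge1/2\}$ differs from $f^*$. Its excess risk is therefore at most $2c_{\max}\|h-\eta\|_{L^1}$, and also at most $2M_0\|h-\eta\|_{L^\infty}^{1+\rho}$. In all cases $E_L\lesssim(A_mL^{-\gamma})^\nu$.

The oracle inequalities with $\delta=1/2$ now give
\[
\cE(\hat f_{\lambda,\theta})\lesssim(A_mL^{-\gamma})^\nu+\lambda L^\theta
\]
for $2B\le L\le n$. This also holds for $L>n$, because $\lambda n^\theta$ exceeds the excess risk of every admissible tree. Take $L=\lceil\max\{2B,(A_m^\nu/\lambda)^{1/(\theta+\nu\gamma)}\}\rceil$.
\end{proof}

\section{Auxiliary proofs}

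\subsection{Proof of Remark~\ref{rem:scale}}\label{app:scale}

Let $X$ be uniform on $[0,1]$, and let $Y=\pm M$ with equal probability, independently of $X$. Then $f^*=0$ and $K=2M$ bounds the sub-Gaussian norm of the noise. Fix $n$, $u>0$ and $\delta$, and let $M\to\infty$ with $\lambda$ proportional to $M$.

An interpolating tree has penalized empirical risk at most $\lambda n$. A leaf containing both signs costs at least $2M^2/n$, which eventually exceeds $\lambda n$. A minimizer also has no leaf without sample points, since such a leaf can be pruned as in Lemma~\ref{lem:valid}. So all its labels are $\pm M$, and its excess risk is $M^2$. The right side of \eqref{eq:reg2} is only $O(M)$.

\subsection{Proof of Remark~\ref{rem:endpoint}}\label{app:endpoint}

Let $X$ be uniform on $[0,1]$, let the noise be independent standard Gaussian, and take the Weierstrass function
\[
f^*(x)=\sum_{k\ge0}2^{-k}\cos(2\pi2^kx).
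\]
Its second differences with step $t$ are bounded by $\sum_k2^{-k}\min\{4,(2\pi2^kt)^2\}\lesssim t$. So it belongs to an XGT class with $d=s=B=1$, $\alpha=1$ and $p=q=\infty$. For $u=1$ and $\lambda=c(\log n+1)/n$ with $c$ large and fixed, their Theorems~5.5 and~6.1 assert that $E_L\lesssim L^{-2}$, and that $\cE(\hat f_\lambda)\lesssim(\log n/n)^{2/3}$ with probability at least $1-1/e$ for large $n$. We contradict both assertions.

\emph{Approximation error.} Regard all functions as $1$-periodic, and put $D_t(x)=f^*(x+t)-f^*(x)$. By orthogonality, for $0<t\le1/2$,
\[
\|D_t\|_{L^2}^2=2\sum_{k\ge0}4^{-k}\sin^2(\pi2^kt)\asymp t^2\log(1/t).
\]
Averaging over $L$ equal intervals gives $E_L\le L\int_0^{1/L}\|D_t\|_{L^2}^2\,dt\lesssim L^{-2}\log(2L)$.

For the reverse bound, write $D_t=\operatorname{Re}F$ with $F(x)=\sum_kc_ke^{2\pi\mathrm i2^kx}$. The sum $2^j+2^k$ determines $\{j,k\}$, so Parseval's identity applied to $F^2$ gives
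\[
\|D_t\|_{L^4}^4\le\|F\|_{L^4}^4\le2\|F\|_{L^2}^4=8\|D_t\|_{L^2}^4.
\]
Let $h\in\cF_L$ and $t=1/(32L)$. Then $h(x+t)=h(x)$ outside a set $U$ of measure at most $1/32$. By Cauchy--Schwarz, $\int_UD_t^2\le\frac12\|D_t\|_{L^2}^2$. Hence
\[
4\|f^*-h\|_{L^2}^2\ge\int_{U^c}D_t^2\ge\tfrac12\|D_t\|_{L^2}^2,
\]
and we conclude that $E_L\asymp L^{-2}\log(2L)$.

\emph{Risk of the estimator.} Take $M=K=2$ and $\delta=1/2$, and work on the event of Lemma~\ref{lem:all}. For large $c$ we have $2r_\ell\le\lambda\ell$ for all $\ell$, after undoing the normalization. So \eqref{eq:two} gives
\[
\tfrac12\lambda\hat L\le\hE(\hat f_\lambda)+\lambda\hat L\le\hE(f_L)+\lambda L\le\tfrac32(E_L+\lambda L).
\]
The choice $L=\lceil n^{1/3}\rceil$ shows that $\hat L\lesssim n^{1/3}$. Therefore $\cE(\hat f_\lambda)\ge E_{\hat L}\gtrsim n^{-2/3}\log n$ with probability at least $1-1/e>1/2$. This exceeds the asserted rate by a factor of order $(\log n)^{1/3}$.

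\section{Related work on the proof techniques}

\paragraph{Compression and concentration.}
Besides the works credited in the introduction, \citet{ck} give compression bounds with side information for bounded losses. Their bounds compare risk with empirical risk, whereas fast rates in the presence of noise require the comparison of excess risks made in Lemma~\ref{lem:one}. Lemma~\ref{lem:valid} is due to XGT, and the final comparison \eqref{eq:con}--\eqref{eq:pen} is the standard one that they also use. The bound on $\|f-f^*\|_2^2$ under the margin assumption is from \citet{tsy}.

\paragraph{Tree approximation.}
Adaptive piecewise approximation goes back to \citet{bs}; see also \citet{cddd}. Lemma~\ref{lem:cube} is a piecewise constant version of the anisotropic result of \citet{akakpo}. Its proof borrows from \citet{bm} the device of keeping a prescribed, decreasing number of the largest coefficients at each level. The rescaling and the allocation of leaves in Theorem~\ref{thm:approx} follow XGT. The function in Appendix~\ref{app:endpoint} and the fourth-moment bound for lacunary series are classical.

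\end{document}
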